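# Recognizing Solutions of Vector Variational Inequalities with Subdifferentials: A Threshold at Four Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Lee placed the solution sets of two vector variational inequalities, (VVI)₂ and (VVI)₃, between the properly efficient and the efficient solutions of a convex vector optimization problem with $p$ objectives. We ask how hard it is to recognize a solution. For rational data, with convex quadratic constraints and objectives that are finite maxima of convex quadratics, proper efficiency, efficiency and (VVI)₃ can be tested in polynomial time. Testing (VVI)₂ is polynomial for $p\le3$, NP-complete for each fixed $p\ge4$, and $\exists\mathbb R$-complete when $p$ is part of the input. For general convex objectives and closed convex constraint sets in $\mathbb R^n$, the solution set of (VVI)₂ is Borel when $p\le 3$. It can be non-Borel for four polyhedral objectives on a compact convex subset of $\mathbb R^7$.

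**Mathematics Subject Classification.** 90C29, 90C25, 90C60, 49J40, 03E15

**Key words:** Analytic sets, Computational complexity, Efficient solutions, Nondifferentiable convex vector optimization, Vector variational inequalities

## 1. Introduction and preliminary results

A point $\bar x\in D$ minimizes a convex function $g:\mathbb R^n\to\mathbb R$ on a convex set $D$ exactly when some $\xi\in\partial g(\bar x)$ satisfies $\langle\xi,x-\bar x\rangle\ge0$ for all $x\in D$. These subgradients form a convex set, so testing a given point is a convex feasibility problem.

We study the corresponding test for

$$\text{(VP)}\qquad \text{Minimize } f(x)=(f_1(x),\dots,f_p(x))\quad\text{subject to } x\in D,$$

where each $f_i:\mathbb R^n\to\mathbb R$ is convex and $D\subset\mathbb R^n$ is closed and convex. Put $\partial f(x)=\partial f_1(x)\times\dots\times\partial f_p(x)$ and $\xi d=(\langle\xi_1,d\rangle,\dots,\langle\xi_p,d\rangle)$. Extending work of Giannessi [2], Lee and Lee [1] considered two inequalities that differ only in the order of the quantifiers.

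(VVI)₂ Find $\bar x\in D$ for which $\exists\xi\in\partial f(\bar x)\ \ \forall x\in D:\ \ \xi(x-\bar x)\notin-\mathbb R^p_+\setminus\{0\}$.

(VVI)₃ Find $\bar x\in D$ for which $\forall x\in D\ \ \exists\xi\in\partial f(\bar x):\ \ \xi(x-\bar x)\notin-\mathbb R^p_+\setminus\{0\}$.

Write $PrEff$, $Eff$ and $WEff$ for the sets of properly efficient [3], efficient and weakly efficient solutions. They proved that

$$PrEff(\mathrm{VP})\subset sol(\mathrm{VVI})_2\subset sol(\mathrm{VVI})_3\subset Eff(\mathrm{VP})\subset WEff(\mathrm{VP}),\tag{1.1}$$

and showed by an example that the second inclusion can be strict.

In this paper we ask whether the order of the quantifiers also changes the difficulty of recognizing a solution. For computational statements we use the following model.

**DEFINITION 1.1.** A *quadratic instance* consists of a set $D=\{x\mid q_j(x)\le0\ \forall j\}$, objectives $f_i=\max_k q_{ik}$, and a rational point $\bar x\in D$. Here the $q_j$ and $q_{ik}$ are finitely many convex polynomials of degree at most two with rational coefficients. The dimension $n$ is part of the input, and time is measured in the Turing model.

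Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to real solvability of systems of integer polynomial equations and inequalities. Our main results are as follows.

| Set | Membership, quadratic instances | Structure, general (VP) |
|---|---|---|
| Each set in (1.1) other than $sol(\mathrm{VVI})_2$, any $p$ | polynomial time | Borel |
| $sol(\mathrm{VVI})_2$, $p\le3$ | polynomial time | Borel |
| $sol(\mathrm{VVI})_2$, fixed $p\ge4$ | NP-complete | analytic, possibly non-Borel |
| $sol(\mathrm{VVI})_2$, unrestricted $p$ | $\exists\mathbb R$-complete | analytic, possibly non-Borel |

The hard instances have polyhedral objectives, and $D$ is the product of a Euclidean ball and a linear space. Section 5 shows that the difficulty disappears, for every $p$, if $D$ is polyhedral, if $D$ is a strictly convex body, or if at most two objectives are nondifferentiable.

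We know of no earlier study of either question for (VVI)₂. Hieu [4] proved that solution sets of polynomial vector variational inequalities are semialgebraic. Testing a solution of a scalar Minty inequality is coNP-hard [5], but there the operator is not required to be monotone.

Three earlier ideas enter our proofs. Che, Kim, Kojima and Ryan [6] characterized the Pareto optima of a closed convex set by finite sequences of weights. The iterations in Lemma 1.5 and Theorem 2.1 are forms of facial reduction [7, 8]. Finally, one product of variables, or one parameter in the constraint matrix, is known to make linear programming NP-hard [9–11]. Our main steps are to remove all such parameters from (VVI)₂ when $p\le3$, and to encode $p-3$ of them in the choice of subgradients when $p\ge4$.

We now fix notation. Cones contain $0$ and need not be closed. We write $F^*=\{\eta\mid\langle\eta,d\rangle\ge0\ \forall d\in F\}$, and $y\ge_{\rm lex}0$ means that $y=0$ or that the first nonzero entry of $y$ is positive. For $x\in D$ put $K(x)=\mathbb R_+(D-x)$, and abbreviate $K=K(\bar x)$.

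**DEFINITION 1.2.** An element $\xi\in\partial f(\bar x)$ is a *witness* at $\bar x$ if $\xi K\cap(-\mathbb R^p_+)=\{0\}$.

Thus $\bar x\in sol(\mathrm{VVI})_2$ if and only if a witness exists. Since $f_i'(\bar x;d)=\max_{\xi_i\in\partial f_i(\bar x)}\langle\xi_i,d\rangle$, we also have, for $\bar x\in D$,

$$\bar x\notin sol(\mathrm{VVI})_3\iff\exists d\in K:\ (f_1'(\bar x;d),\dots,f_p'(\bar x;d))\in-\mathbb R^p_+\setminus\{0\}.\tag{1.2}$$

**LEMMA 1.1.** [1, Theorems 2.1 and 2.2] *A point $\bar x\in D$ is properly (respectively, weakly) efficient if and only if $\sum_i\lambda_i\xi_i\in K^*$ for some $\xi\in\partial f(\bar x)$ and some $\lambda\in\operatorname{int}\mathbb R^p_+$ (respectively, $\lambda\in\mathbb R^p_+\setminus\{0\}$).*

Part (2) of the next lemma is a version of [6, Theorem 1]. We prove it because our cones need not be closed.

**LEMMA 1.2.** *Let $Y\subset\mathbb R^p$ be a convex cone.*

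(1) *If $Y$ misses $-\operatorname{int}\mathbb R^p_+$, then $Y^*$ contains some $\lambda\in\mathbb R^p_+\setminus\{0\}$.*

(2) *$Y\cap(-\mathbb R^p_+)=\{0\}$ if and only if there are $\lambda^1,\dots,\lambda^p\in\mathbb R^p_+$ and $\lambda^{p+1}\in\operatorname{int}\mathbb R^p_+$ such that*
$$(\langle\lambda^1,y\rangle,\dots,\langle\lambda^{p+1},y\rangle)\ge_{\rm lex}0\qquad\forall y\in Y.$$

*Proof.* Part (1) is the separation theorem. If the condition in (2) holds and $y\in Y\cap(-\mathbb R^p_+)$, then all entries of the displayed vector are nonpositive. Hence they vanish, and $y=0$.

Conversely, put $Y_0=Y$. If $Y_{l-1}$ is not a subspace, then $0\notin\operatorname{ri}Y_{l-1}$, so $\operatorname{ri}Y_{l-1}$ misses the polyhedron $-\mathbb R^p_+$. By polyhedral separation [12, Theorem 20.2], some $\lambda^l\in\mathbb R^p_+\cap Y_{l-1}^*$ does not vanish identically on $Y_{l-1}$. The cone $Y_l=Y_{l-1}\cap(\lambda^l)^\perp$ has smaller dimension. After at most $p$ steps we reach a subspace. By Stiemke's lemma it is orthogonal to a strictly positive vector, which we use for all the remaining $\lambda^l$. □

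**LEMMA 1.3.**

(1) [13] *Rational linear programs can be solved, and a rational relative interior point of a rational polyhedral cone can be found, in polynomial time.*

(2) [14] *For a fixed number of variables, solvability of a system of integer polynomial equations and strict or weak inequalities is decidable in time polynomial in the number of polynomials, their degrees and their bit lengths.*

(3) [15] *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_k$, $x_ix_j=1$ has a solution with all variables in $[1/2,2]$.*

(4) [16, Theorem 2] *A problem lies in $\exists\mathbb R$ if it has real and integer certificates verifiable in polynomial time on a real RAM.*

**LEMMA 1.4.** [17, Theorem 18.18 and Section 14.A]

(1) (Arsenin–Kunugui) *If $R\subset\mathbb R^a\times\mathbb R^b$ is Borel and every section $R_x\subset\mathbb R^b$ is $\sigma$-compact, then the projection of $R$ to $\mathbb R^a$ is Borel.*

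(2) *Projections of Borel sets are analytic. Every analytic subset of $[0,1]$ is the projection of a $G_\delta$ subset of $[0,1]\times[-1,1]$, and some analytic subsets of $[0,1]$ are not Borel.*

For a quadratic instance, $\partial f_i(\bar x)=\operatorname{co}\{b_{ik}\}_k$, where the $b_{ik}$ are the gradients of the pieces active at $\bar x$. Write the active constraints as $q_j(\bar x+d)=\langle a_j,d\rangle+\langle d,Q_jd\rangle$, $j=1,\dots,m$, with $Q_j$ symmetric positive semidefinite. Then

$$K=\{d\mid \text{for each } j,\ \text{either }\langle a_j,d\rangle<0,\ \text{or }\langle a_j,d\rangle=0\text{ and }Q_jd=0\}.\tag{1.3}$$

For $J\subset\{1,\dots,m\}$, let $L_J$ be spanned by the vectors $a_j$ and the columns of $Q_j$, $j\in J$. Put

$$P_J=\{d\in L_J^\perp\mid\langle a_j,d\rangle\le0\ \forall j\},\qquad J(F)=\{j\mid\langle a_j,d\rangle=0\ \forall d\in F\}.$$

A *face* of $K$ is a convex subcone $F$ such that $d,d'\in K$ and $d+d'\in F$ imply $d,d'\in F$. If $F$ is a face and $\eta\in F^*$, then $F\cap\eta^\perp$ is a face.

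**LEMMA 1.5.** *Consider a quadratic instance.*

(1) *If $P$ is a cone given by rational linear inequalities, then $J=J(K\cap P)$ is computable in polynomial time, and $\operatorname{cl}(K\cap P)=P\cap P_J$.*

(2) *If $F$ is a face of $K$, then $F^*=L_{J(F)}-\operatorname{cone}\{a_1,\dots,a_m\}$.*

*Proof.* (1) Start with $J=\emptyset$. As long as some $a_j$ with $j\notin J$ vanishes on $P\cap P_J$, add $j$ to $J$. Each test is a linear program. By (1.3) and induction, $J\subset J(K\cap P)$ and $K\cap P\subset P\cap P_J$ throughout.

At termination there is $d_0\in P\cap P_J$ with $\langle a_j,d_0\rangle<0$ for all $j\notin J$. Then $d+\varepsilon d_0\in K\cap P$ for all $d\in P\cap P_J$ and $\varepsilon>0$. Both assertions follow.

(2) Let $J=J(F)$, so that $F\subset K\cap P_J$. Choose $d_0\in F$ with $\langle a_j,d_0\rangle<0$ for all $j\notin J$. If $d\in K\cap P_J$, then $d_0-\varepsilon d\in K$ for small $\varepsilon>0$, and hence $d\in F$. So $F=K\cap P_J$, and $\operatorname{cl}F=P_J$ by (1). Now apply Farkas' lemma. □

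## 2. Three objectives

Appending zero objectives does not change $sol(\mathrm{VVI})_2$, so the case $p\le3$ reduces to $p=3$. We show that (VVI)₂ at a given point then splits into finitely many convex problems.

A *pattern* is a triple $S=(S_1,S_2,S_3)$ of possibly empty sets with union $\{1,2,3\}$. Given $S$ and $u=(u_1,u_2,u_3)\in(\mathbb R^n)^3$, write $u^l=\sum_{i\in S_l}u_i$. Define the convex sets

$$U_0=\{u\mid u_i\in(0,\infty)\,\partial f_i(\bar x)\ \forall i,\ \ u^1\in K^*\},$$
$$U_S=\{u\in U_0\mid(\langle u^1,d\rangle,\langle u^2,d\rangle,\langle u^3,d\rangle)\ge_{\rm lex}0\ \ \forall d\in K\}.$$

For $U\subset U_0$ and $l=1,2$, put

$$F_l(U)=\{d\in K\mid\langle u^k,d\rangle=0\ \ \forall u\in U,\ \forall k\le l\},\qquad T_l(U)=\{u\in U\mid u^{l+1}\in F_l(U)^*\}.$$

Finally, let $V_0=T_1^{n+1}(U_0)$, $V_{k+1}=T_1^{n+1}(T_2(V_k))$ and $V_S=V_{n+1}$.

**THEOREM 2.1.** *Let $p=3$ and $\bar x\in D$.*

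(1) *An element $\xi\in\partial f(\bar x)$ is a witness if and only if $(t_1\xi_1,t_2\xi_2,t_3\xi_3)\in U_S$ for some pattern $S$ and some $t_1,t_2,t_3>0$.*

(2) *For each pattern $S$, the set $V_S$ is convex and $\operatorname{ri}V_S\subset U_S\subset V_S$.*

*Hence $\bar x\in sol(\mathrm{VVI})_2$ if and only if $V_S\neq\emptyset$ for some pattern $S$.*

*Proof.* (1) Suppose that $u=(t_i\xi_i)_i\in U_S$, $d\in K$ and $\xi d\in-\mathbb R^3_+$. The numbers $\langle u^l,d\rangle$ are nonpositive, so they all vanish. The sets $S_l$ cover $\{1,2,3\}$, so $\xi d=0$.

Conversely, let $\xi$ be a witness and $Y=\xi K$. We are free to permute the coordinates and multiply them by positive numbers. By Lemma 1.2(1), we may assume that one of $y_1+y_2+y_3$, $y_1$, $y_1+y_2$ is nonnegative on $Y$. In the first case take $S=(\{1,2,3\},\emptyset,\emptyset)$.

In the second case, apply Lemma 1.2(1) to $\{(y_2,y_3)\mid y\in Y,\ y_1=0\}$. After rescaling or exchanging $y_2$ and $y_3$, either $y_2+y_3$ or $y_2$ is nonnegative on this cone. Since $Y\cap(-\mathbb R^3_+)=\{0\}$, one of
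$$(y_1,\ y_2+y_3,\ 0),\qquad(y_1,\ y_2,\ y_3)$$
is lexicographically nonnegative on all of $Y$.

In the third case, let $Y'=\{y\in Y\mid y_1+y_2=0\}$. The convex set $\{y\in Y'\mid y_3<0\}$ contains no point with $y_1=0$. After possibly exchanging $y_1$ and $y_2$, we have $y_1>0$ on it. Lemma 1.2(1) then gives $(\alpha,\beta)\in\mathbb R^2_+\setminus\{0\}$ with $\alpha y_1+\beta y_3\ge0$ on $Y'$. If $\alpha\beta>0$, rescale $y_3$ so that $\alpha=\beta$. According as $\alpha=0$, $\alpha\beta>0$ or $\beta=0$, the vector
$$(y_1+y_2,\ y_3,\ 0),\qquad(y_1+y_2,\ y_1+y_3,\ 0)\qquad\text{or}\qquad(y_1+y_2,\ y_1,\ y_3)$$
is lexicographically nonnegative on $Y$. This proves (1).

(2) The operations $T_l$ preserve convexity. If $u\in U_S\subset U$ and $d\in F_l(U)$, then the first $l$ numbers $\langle u^k,d\rangle$ vanish, so the next one is nonnegative. Thus $U_S\subset U$ implies $U_S\subset T_l(U)$, and therefore $U_S\subset V_S$.

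As $U$ decreases, $F_l(U)$ increases. Each $F_l(U)$ is the intersection of $K$ with a subspace, so every strict increase raises the dimension of its span. Hence $F_1(T_1^kU)=F_1(T_1^{k+1}U)$ for some $k\le n$, and then $T_1$ fixes $T_1^{k+1}U$. It follows that $T_1$ fixes every $V_k$. Likewise $F_2(V_k)=F_2(V_{k+1})$ for some $k\le n$. Since $V_{k+1}\subset T_2(V_k)$, the operation $T_2$ also fixes $V_{k+1}$. So $V_S=V_{k+1}$ is fixed by both operations.

A linear function that is nonnegative on a convex set and vanishes at a relative interior point vanishes on the whole set. Therefore, for convex $U\subset U_0$ and $u\in\operatorname{ri}U$,

$$F_1(U)=K\cap(u^1)^\perp,\qquad\text{and}\qquad F_2(U)=F_1(U)\cap(u^2)^\perp\ \text{ if }T_1(U)=U.\tag{2.1}$$

For $U=V_S$ we have $u^1\in K^*$, $u^2\in F_1(U)^*$ and $u^3\in F_2(U)^*$. By (2.1), this says that $u\in U_S$. □

**REMARK 2.1.** The proof applies to any convex cone in place of $K$. The need for overlapping sets $S_l$ reflects the observation in [6, Remark 1] that, with three criteria, successive weights cannot always have disjoint supports.

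## 3. Complexity

We begin with the other four sets in (1.1).

**THEOREM 3.1.** *For quadratic instances with $p$ unrestricted, membership of $\bar x$ in each of $PrEff(\mathrm{VP})$, $sol(\mathrm{VVI})_3$, $Eff(\mathrm{VP})$ and $WEff(\mathrm{VP})$ is decidable in polynomial time.*

*Proof.* Lemma 1.5 gives a linear description of $K^*$. By Lemma 1.1, proper efficiency means that $\sum_{i,k}\nu_{ik}b_{ik}\in K^*$ for some $\nu\ge0$ with $\sum_k\nu_{ik}\ge1$ for every $i$. For weak efficiency, the last condition becomes $\sum_{i,k}\nu_{ik}=1$.

Let $P=\{d\mid\langle b_{ik},d\rangle\le0\ \forall i,k\}$. By (1.2), $\bar x\notin sol(\mathrm{VVI})_3$ if and only if, for some $i$, there is $d\in\operatorname{cl}(K\cap P)$ with $\langle b_{ik},d\rangle\le-1$ for all $k$. By Lemma 1.5(1), this amounts to $p$ linear programs.

Finally, $\bar x$ is efficient if and only if it minimizes $\sum_if_i$ on $D'=\{x\in D\mid f_i(x)\le f_i(\bar x)\ \forall i\}$. This means that $\sum_i\partial f_i(\bar x)$ meets $(D'-\bar x)^*$. Since $D'$ is given by convex quadratic inequalities, Lemma 1.5 applies again. □

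For the lower bounds, we call a finite list of equations

$$\ell_0(z)+\tau_1\ell_1(z)+\dots+\tau_r\ell_r(z)=0$$

in the unknowns $z\in[0,1]^M$ and $\tau\in\mathbb R^r$ a *system with $r$ parameters*. The $\ell_i$ are rational affine functions, which may differ from one equation to another.

**LEMMA 3.1.** *From a system with $r$ parameters one can construct in polynomial time a quadratic instance with $p=r+3$ and $\bar x=0$ such that $0\in sol(\mathrm{VVI})_2$ if and only if the system is solvable. The objectives are polyhedral, the last one is linear, and $D$ is the product of a Euclidean ball and a linear space.*

*Proof.* Let $N=2M$, and let $\Delta$ be the standard simplex in $\mathbb R^N$. Substitute $z_j=M\mu_j$, add the equations $M(\mu_j+\mu_{M+j})=1$, and multiply the constant term of each affine function by $\sum_j\mu_j$. The system becomes

$$(A_0+\tau_1A_1+\dots+\tau_rA_r)\mu=0,\qquad\mu\in\Delta,\ \tau\in\mathbb R^r,\tag{3.1}$$

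with rational $\kappa\times N$ matrices $A_i$. Let $A_i^j$ be the $j$th column of $A_i$.

The variables of the instance are $y\in\mathbb R^\kappa$, scalars $y_0,s,w$, and $v=(v_{ij})$ with $0\le i\le r$, $1\le j\le N$. Define the linear forms

$$\varphi_{0j}=y_0+\langle A_0^j,y\rangle+v_{0j},\qquad\varphi_{ij}=\langle A_i^j,y\rangle+v_{ij}\quad(1\le i\le r),$$

and put

$$f_{i+1}=\max_j\varphi_{ij}\quad(0\le i\le r),\qquad f_{r+2}=w+\max_j\Big(-\sum_{i=0}^r\varphi_{ij}\Big),\qquad f_{r+3}=y_0+s,$$

$$D=\{(y,y_0,s,w,v)\mid(w-1)^2+s^2+\|v\|^2\le1\}.$$

Identify vectors with linear forms. Then $K^*=\mathbb R_+w$, and the elements of $\partial f(0)$ are

$$\xi_{i+1}=\sum_j\mu^i_j\varphi_{ij}\quad(0\le i\le r),\qquad\xi_{r+2}=w-\sum_j\mu_j\sum_{i=0}^r\varphi_{ij},\qquad\xi_{r+3}=y_0+s,$$

where $\mu^0,\dots,\mu^r,\mu\in\Delta$ are arbitrary.

Suppose that $\xi$ is a witness. By Lemma 1.2(1), $\sum_i\lambda_i\xi_i\in\mathbb R_+w$ for some nonzero $\lambda\ge0$. The coefficient of $s$ gives $\lambda_{r+3}=0$, and that of $v_{ij}$ gives $\lambda_{i+1}\mu^i_j=\lambda_{r+2}\mu_j$. Summing over $j$, we find $\lambda_1=\dots=\lambda_{r+2}>0$. Hence $\mu^0=\dots=\mu^r=\mu$. Denote this element of $\partial f(0)$ by $\xi(\mu)$.

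It remains to decide which $\xi(\mu)$ are witnesses. For $\xi=\xi(\mu)$ we have $\xi_1+\dots+\xi_{r+2}=w$. So if $x\in D$ and $\xi x\in-\mathbb R^p_+$, then $w\le0$ at $x$. This forces $w=s=0$ and $v=0$, and the first $r+2$ entries of $\xi x$ vanish. Consequently,

$\xi(\mu)$ is a witness

$\iff$ no $(y_0,y)$ satisfies $y_0<0$, $\ y_0+\langle A_0\mu,y\rangle=0$ and $\langle A_i\mu,y\rangle=0$ for $1\le i\le r$

$\iff A_0\mu\in\operatorname{span}\{A_1\mu,\dots,A_r\mu\}$

$\iff$ (3.1) holds for some $\tau$. □

**THEOREM 3.2.** *For quadratic instances, deciding whether $\bar x\in sol(\mathrm{VVI})_2$ is*

(1) *possible in polynomial time if $p\le3$, and in this case a rational witness can be computed whenever a witness exists;*

(2) *NP-complete for each fixed $p\ge4$;*

(3) *$\exists\mathbb R$-complete if $p$ is part of the input.*

*The hardness assertions hold already for the instances of Lemma 3.1.*

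*Proof.* *The case $p\le3$.* For each pattern we carry out the $O(n^2)$ operations defining $V_S$, stopping if a set becomes empty. The cones $F_l$ increase along this sequence, and $T_2$ is applied only to sets fixed by $T_1$. Hence, by (2.1), every set that occurs has the form

$$U=\{u\in U_0\mid u^2\in F^*,\ u^3\in G^*\},$$

where each of $F,G$ is $\{0\}$ or a face of $K$. We store each face only by its index set $J(\cdot)$, so bit lengths do not accumulate.

Write $u_i=\sum_k\nu_{ik}b_{ik}$ with $\nu\ge0$. By Lemma 1.5(2), $U$ is a linear image of the part of an explicit rational polyhedral cone on which $\sum_k\nu_{ik}>0$ for all $i$. Compute a relative interior point of that cone. If one of these sums vanishes there, it vanishes on the whole cone, and $U=\emptyset$. Otherwise the image of the point is a rational $u\in\operatorname{ri}U$, and (2.1) and Lemma 1.5(1) give the next index set.

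This decides whether $V_S=\emptyset$. If it is nonempty, the last point $u$ gives the rational witness $\xi_i=u_i/\sum_k\nu_{ik}$, by Theorem 2.1.

*Membership in $\exists\mathbb R$.* Given sets $H_1,\dots,H_{p+1}\subset\{1,\dots,m\}$, define the faces

$$G_0=K,\qquad G_l=\{d\in G_{l-1}\mid\langle a_j,d\rangle=0\ \ \forall j\in H_l\}.$$

Their index sets are computable in polynomial time. We claim that $\bar x\in sol(\mathrm{VVI})_2$ if and only if, for some choice of the $H_l$, the following system in $(\lambda,\mu,\alpha)$ is solvable:

$$\begin{gathered}\sum_{i,k}\lambda^l_i\mu_{ik}b_{ik}+\sum_{j\in H_l}\alpha_{lj}a_j\in L_{J(G_{l-1})}\qquad(1\le l\le p+1),\\ \lambda^l\in\mathbb R^p_+,\quad\lambda^{p+1}\in\operatorname{int}\mathbb R^p_+,\quad\mu_{ik}\ge0,\quad\sum_k\mu_{ik}=1,\quad\alpha_{lj}\ge1.\end{gathered}\tag{3.2}$$

Put $\xi_i=\sum_k\mu_{ik}b_{ik}$ and $\eta^l=\sum_i\lambda_i^l\xi_i$. If (3.2) holds, then $\langle\eta^l,d\rangle=-\sum_{j\in H_l}\alpha_{lj}\langle a_j,d\rangle$ on $G_{l-1}$. Thus

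$$\eta^l\in G_{l-1}^*,\qquad G_l=G_{l-1}\cap(\eta^l)^\perp.\tag{3.3}$$

By Lemma 1.2(2), $\xi$ is a witness.

Conversely, let $\xi$ be a witness, and take the $\lambda^l$ given by Lemma 1.2(2) for $Y=\xi K$. If (3.3) holds for all indices below $l$, then $\eta^l\in G_{l-1}^*$. Lemma 1.5(2) supplies $H_l$ and numbers $\alpha_{lj}>0$ satisfying the $l$th inclusion of (3.2), and then (3.3) holds for $l$. After multiplying $\lambda^l$ by a large number, we may take $\alpha_{lj}\ge1$. This proves the claim, and Lemma 1.3(4) gives membership in $\exists\mathbb R$.

*Membership in NP for fixed $p$.* Let $\Lambda=(\lambda^1,\dots,\lambda^{p+1})$. Apart from the sign conditions on $\Lambda$, system (3.2) has the form $C(\Lambda)\zeta=c$, $\zeta\ge0$. Here $\zeta=(\mu,\alpha-1)$, the matrix $C$ is affine in $\Lambda$, and $c\ne0$. For a given $\Lambda$, this system is solvable if and only if it has a basic feasible solution.

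Guess the sets $H_l$ and the rows and columns of a square submatrix of $C$. By Cramer's rule, the assertion that this submatrix is nonsingular and yields a feasible solution is a polynomial system in $\Lambda$. It has $p(p+1)$ variables and polynomially bounded degrees, and it can be computed in polynomial time by interpolation. Lemma 1.3(2) decides it, together with the sign conditions on $\Lambda$.

*NP-hardness.* Unused parameters may be added to a system, so by Lemma 3.1 it suffices to treat systems with one parameter. We use geometrically growing weights, as in [9, 10].

Take an instance $\sum_{j=1}^hc_jz_j=c_0$, $z\in\{0,1\}^h$, of Subset Sum. Keep this equation, let $z_j,y_{jk}\in[0,1]$, and impose

$$y_{jj}=z_j,\qquad z_j+z_k-1\le y_{jk}\le\min\{z_j,z_k\},\qquad\tau=\sum_{k=1}^h3^kz_k,\qquad\tau z_j=\sum_{k=1}^h3^ky_{jk}.$$

With slack variables in $[0,1]$, this is a system with one parameter. A binary solution of the Subset Sum instance extends to it by $y_{jk}=z_jz_k$.

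Conversely, take a solution, and put $\delta_j=\min\{z_j,1-z_j\}$ and $e_{jk}=y_{jk}-z_jz_k$. Both $y_{jk}$ and $z_jz_k$ lie in $[\max\{0,z_j+z_k-1\},\min\{z_j,z_k\}]$, an interval of length $\min\{\delta_j,\delta_k\}$. Hence

$$|e_{jk}|\le\min\{\delta_j,\delta_k\},\qquad e_{jj}=z_j(1-z_j)\ge\delta_j/2,\qquad\sum_k3^ke_{jk}=0.$$

If $z$ is not binary, let $j$ be the largest index with $\delta_j>0$. Then

$$0=\sum_{k\le j}3^ke_{jk}\ge\delta_j\Big(\frac{3^j}{2}-\sum_{k=1}^{j-1}3^k\Big)=\frac32\,\delta_j>0,$$

a contradiction.

*$\exists\mathbb R$-hardness.* In the problem of Lemma 1.3(3), introduce parameters $\tau_i$ with the equations $\tau_i=x_i$, and replace $x_ix_j=1$ by $\tau_ix_j=1$. Substitute $x_i=(1+3z_i)/2$ and apply Lemma 3.1. □

**EXAMPLE 3.1.** With four objectives, a rational witness need not exist. Apply Lemma 3.1 to the system $z=\tau$, $2\tau z=1$, $z\in[0,1]$. The resulting instance has rational data and exactly one witness at $0$, namely $\xi(\mu)$ with $\mu=(1/\sqrt2,\,1-1/\sqrt2)$. The coefficient of $v_{01}$ in $\xi_1$ is $1/\sqrt2$.

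## 4. Borel structure

We return to arbitrary convex objectives and closed convex sets $D$.

**THEOREM 4.1.**

(1) *The sets $PrEff(\mathrm{VP})$, $sol(\mathrm{VVI})_3$, $Eff(\mathrm{VP})$ and $WEff(\mathrm{VP})$ are Borel, and $sol(\mathrm{VVI})_2$ is analytic.*

(2) *If $p\le3$, then $sol(\mathrm{VVI})_2$ is Borel.*

*Proof.* (1) The set

$$Z=\Big\{(x,\xi,\lambda)\ \Big|\ x\in D,\ \xi\in\partial f(x),\ \lambda\in\mathbb R^p_+,\ \sum_i\lambda_i\xi_i\in K(x)^*\Big\}\tag{4.1}$$

is closed. By Lemma 1.1, $PrEff(\mathrm{VP})$ and $WEff(\mathrm{VP})$ are projections of relatively open subsets of $Z$, so they are $\sigma$-compact.

Each of the maps $f(x')-f(x)$, $(f_i'(x;x'-x))_i$ and $\xi(x'-x)$ is jointly Borel and is continuous in $x'$. Requiring that $x'\in D$ and that the value lie in $-\mathbb R^p_+\setminus\{0\}$ therefore defines a Borel set whose sections in $x'$ are $\sigma$-compact. By Lemma 1.4(1) and (1.2), the sets $Eff(\mathrm{VP})$, $sol(\mathrm{VVI})_3$ and $\{(x,\xi)\mid\xi\text{ is a witness at }x\}$ are Borel. The last of these projects onto $sol(\mathrm{VVI})_2$.

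(2) Call a multifunction from $D$ to a Euclidean space *admissible* if its graph is Borel and its values are $\sigma$-compact. If $\Phi,\Psi$ are admissible and $R$ is a closed relation, then

$$x\mapsto\{a\in\Phi(x)\mid(a,b)\in R\ \ \forall b\in\Psi(x)\}\tag{4.2}$$

is admissible. Indeed, its values are relatively closed in $\Phi(x)$. Its graph is Borel by Lemma 1.4(1), applied to $\{((x,a),b)\mid b\in\Psi(x),\ (a,b)\notin R\}$.

The multifunctions $K(x)$ and $\prod_i(0,\infty)\,\partial f_i(x)$ have $\sigma$-compact graphs, so they are admissible. For each pattern $S$, the multifunction $x\mapsto V_S(x)$ arises from them by a fixed finite sequence of operations (4.2). Thus it is admissible, and $\{x\mid V_S(x)\ne\emptyset\}$ is Borel by Lemma 1.4(1). Theorem 2.1 completes the proof. □

For four objectives, "analytic" cannot be improved to "Borel", even when the objectives are fixed and polyhedral.

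**THEOREM 4.2.** *On $\mathbb R^7$, let*

$$f_1=x_1+|x_5|,\qquad f_2=x_2+|x_6|,\qquad f_3=\max\{x_3,x_7\}+|x_5+x_6|,\qquad f_4=x_4,$$

*and let $x(\sigma)=(\sigma+\sigma^2/2,\,0,\,-\sigma,\,0,\,0,\,0,\,-\sigma)$ for $\sigma\in[0,1]$. For every analytic set $A\subset[0,1]$ there is a compact convex set $D\subset\mathbb R^7$, containing all the points $x(\sigma)$, such that*

$$\{\sigma\in[0,1]\mid x(\sigma)\in sol(\mathrm{VVI})_2\}=A.$$

*In particular, $sol(\mathrm{VVI})_2$ need not be Borel.*

*Proof.* By Lemma 1.4(2), $A$ is the projection of a $G_\delta$ set $G\subset[0,1]\times[-1,1]$. Write the complement of $G$ in this rectangle as $\bigcup_{k\ge1}E_k$, with each $E_k$ compact. Put

$$w(x)=x_1+x_2+x_3,\qquad\rho(x)=x_2^2+(x_3-x_7)^2+x_4^2+x_5^2+x_6^2,$$

$$\gamma(t)=(-t,\,-t^2,\,t+t^2,\,-1,\,1,\,t,\,0),$$

and define

$$B=\{x\mid x_7^2/2+\rho(x)\le w(x)\le1\},\qquad W=\bigcup_{k\ge1}\{x(\sigma)+\gamma(t)/k\mid(\sigma,t)\in E_k\}.$$

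The set $B$ is compact and convex, and it contains every $x(\sigma)$. The $k$th part of $W$ is compact and lies within distance $O(1/k)$ of $B$. Hence $B\cup W$ is compact, and so is $D=\operatorname{co}(B\cup W)$.

Fix $\sigma\in[0,1]$, and let $\nu=(1,1,1,0,0,0,\sigma)$ and

$$h(x)=\langle\nu,x-x(\sigma)\rangle=w(x)+\sigma x_7+\sigma^2/2.$$

On $B$ we have $h(x)\ge(x_7+\sigma)^2/2+\rho(x)$, and $h$ vanishes there only at $x(\sigma)$. On $W$ we have $h(x(\sigma')+\gamma(t)/k)=(\sigma-\sigma')^2/2$. Therefore $h\ge0$ on $D$, and

$$\{x\in D\mid h(x)=0\}=x(\sigma)+\operatorname{co}\big(\{0\}\cup\{\gamma(t)/k\mid k\ge1,\ (\sigma,t)\in E_k\}\big).\tag{4.3}$$

At $x(\sigma)$, only the first inequality defining $B$ is active, and the gradient of $x_7^2/2+\rho-w$ is $-\nu$. Since $B\subset D$, it follows that $K(x(\sigma))^*=\mathbb R_+\nu$.

Let $e_1,\dots,e_7$ be the standard basis. The elements of $\partial f(x(\sigma))$ are

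$$\xi_1=e_1+s_1e_5,\qquad\xi_2=e_2+s_2e_6,\qquad\xi_3=(1-\theta)e_3+\theta e_7+s_3(e_5+e_6),\qquad\xi_4=e_4,$$

with $s_i\in[-1,1]$ and $\theta\in[0,1]$. If $\xi$ is a witness, Lemma 1.2(1) gives $\sum_i\lambda_i\xi_i=c\nu$ for some nonzero $\lambda\ge0$. Comparing coordinates yields $\lambda=c(1,1,1+\sigma,0)$, so $c>0$. It then yields $\theta=\sigma/(1+\sigma)$ and $s_1=s_2=-(1+\sigma)s_3$. Thus, for some $t\in[-1,1]$,

$$\xi_1=e_1+te_5,\qquad\xi_2=e_2+te_6,\qquad\xi_3=\frac{e_3+\sigma e_7-t(e_5+e_6)}{1+\sigma},\qquad\xi_4=e_4.\tag{4.4}$$

Every $t\in[-1,1]$ gives an element of $\partial f(x(\sigma))$ in this way. We claim that it is a witness if and only if $(\sigma,t)\in G$.

If $(\sigma,t)\in E_k$, then $\gamma(t)\in K(x(\sigma))$ and $\xi\gamma(t)=(0,0,0,-1)$. So $\xi$ is not a witness.

Now let $(\sigma,t)\in G$, and suppose that $d\in D-x(\sigma)$ satisfies $\xi d\in-\mathbb R^4_+$. We have $\xi_1+\xi_2+(1+\sigma)\xi_3=\nu$ and $\langle\nu,d\rangle\ge0$. Hence $\langle\nu,d\rangle=\langle\xi_1,d\rangle=\langle\xi_2,d\rangle=0$. By (4.3), $d$ is a finite sum $\sum_jc_j\gamma(t_j)$ with $c_j\ge0$ and $(\sigma,t_j)\notin G$. In particular, $t_j\ne t$ for all $j$. But

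$$0=\langle t\xi_1-\xi_2,d\rangle=\sum_jc_j(t-t_j)^2.$$

So every $c_j$ vanishes and $d=0$, which proves the claim.

Consequently, $x(\sigma)\in sol(\mathrm{VVI})_2$ if and only if $\sigma\in A$. Since $\sigma\mapsto x(\sigma)$ is continuous, a non-Borel set $A$ gives a non-Borel solution set. □

**REMARK 4.1.** Appending zero objectives gives the same conclusion for every $p\ge4$. Thus, for $p\ge4$, no characterization of $sol(\mathrm{VVI})_2$ valid for all problems (VP) can be built from Borel conditions on $\bar x$ by countable unions, intersections and complements.

## 5. Special cases

The four-objective problems above have one linear objective and three that are allowed to be nondifferentiable. The number three cannot be lowered, however many differentiable objectives are present.

**PROPOSITION 5.1.** *If $f_3,\dots,f_p$ are differentiable, then $sol(\mathrm{VVI})_2$ is Borel. For quadratic instances with this property, membership is decidable in polynomial time, with $p$ unrestricted.*

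*Proof.* Put $g=f_3+\dots+f_p$ and

$$K'(x)=\{d\in K(x)\mid\langle\nabla f_i(x),d\rangle\le0,\ i=3,\dots,p\}.$$

For $d\in K'(x)$ we have $\langle\nabla g(x),d\rangle\le0$, with equality exactly when $\langle\nabla f_i(x),d\rangle=0$ for all $i\ge3$. Hence $\xi\in\partial f(x)$ is a witness if and only if

$$(\xi_1,\xi_2,\nabla g(x))K'(x)\cap(-\mathbb R^3_+)=\{0\}.$$

The multifunction $K'$ is admissible. By Remark 2.1, the proof of Theorem 4.1(2) applies to $f_1,f_2,g$ and $K'$.

For a quadratic instance, add the linear constraints $\langle\nabla f_i(\bar x),x-\bar x\rangle\le0$, $i\ge3$. Then apply Theorem 3.2(1) to the objectives $f_1$, $f_2$ and $\langle\nabla g(\bar x),\cdot\rangle$. □

Finally, we consider the two classes of constraint sets singled out in [1, Section 3]. Recall that $D$ is a *strictly convex body* if it has interior points and every open segment joining two distinct points of $D$ lies in $\operatorname{int}D$.

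**PROPOSITION 5.2.** *In each of the following cases, $sol(\mathrm{VVI})_2$ is $\sigma$-compact, and for quadratic instances membership is decidable in polynomial time, with $p$ unrestricted:*

(i) *$D$ is polyhedral;*

(ii) *$D$ is a strictly convex body.*

*Proof.* In case (i), $sol(\mathrm{VVI})_2=PrEff(\mathrm{VP})$ by [1, Proposition 3.1]. Apply Theorem 3.1 and the proof of Theorem 4.1(1).

In case (ii), $K\setminus\{0\}\subset\operatorname{int}K$. We claim that $\xi\in\partial f(\bar x)$ is a witness if and only if there is $\lambda\in\mathbb R^p_+$ such that

$$\eta=\sum_i\lambda_i\xi_i\in K^*,\quad\text{and either }\eta\ne0\text{ or }\lambda\in\operatorname{int}\mathbb R^p_+.\tag{5.1}$$

Sufficiency is clear if $\lambda$ is strictly positive. If $\eta\neq0$, then $\eta$ is positive on $K\setminus\{0\}$, and again $\xi$ is a witness.

Conversely, let $\xi$ be a witness and $P=\{d\mid\xi d\in-\mathbb R^p_+\}$. If $P$ misses $\operatorname{int}K$, separation gives a nonzero $\eta\in K^*$ that is nonpositive on $P$. By Farkas' lemma, $\eta$ is a nonnegative combination of the $\xi_i$.

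Otherwise, take $d_0\in P\cap\operatorname{int}K$, so that $\xi d_0=0$. For $d\in P$ and small $\varepsilon>0$ we have $d_0+\varepsilon d\in K\cap P$, and hence $\xi d=0$. Thus the subspace $\xi\mathbb R^n$ meets $-\mathbb R^p_+$ only at $0$. Stiemke's lemma gives a strictly positive $\lambda$ with $\eta=0$. This proves the claim.

By (5.1), $sol(\mathrm{VVI})_2$ is the projection of a relatively open subset of the closed set (4.1), so it is $\sigma$-compact. For a quadratic instance, test proper efficiency, and test whether $\operatorname{cone}\{b_{ik}\}_{i,k}\cap K^*$ contains a nonzero vector. The second test takes $2n$ linear programs. □

**REMARK 5.1.** The constraint set in Lemma 3.1 is the product of a set of type (i) and a set of type (ii). So recognition is polynomial on each of these two classes, while on their products it is NP-hard already for four polyhedral objectives.
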